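\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{How Far Stability Can Raise the Hankel Rank Bound\\ on the McMillan Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank of a Hankel matrix built from $N$ samples of an impulse response bounds the
McMillan degree from below, and Hokanson showed how to keep this bound valid under
Gaussian noise. The systems in that setting are stable, but the rank makes no use of
stability. For scalar systems we determine, up to constant factors, the most that
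stability can add. Every sequence of length $N$ and Hankel rank at most $r$ is matched
by a stable system of degree at most $q$ to relative 2-norm error $3\exp(-q^2/(40rN))$.
For each $r\le N/2$ we give an explicit sequence of this kind for which no stable system
of degree $q\le N/16$ has error below $\frac18\exp(-140q^2/(rN))$.
Now suppose the noise is white and Gaussian with known variance, $N$ is large, and the
norm of the samples is $S\ge N$ times the noise level. Then the largest degree that any
method can certify at a fixed confidence from a response of Hankel rank $r\le N/2$ has
order $\min\{N,\sqrt{rN\log S}\}$, whereas the rank certifies only $r$.
We also give a bound that needs only singular values. For $L\le N/9$, each singular
value of the Hankel matrix of the last $2L-1$ samples that clears an explicit threshold,
set by the earlier samples and the noise, accounts for $\sqrt{N/L}/11$ states.
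\end{abstract}

\section{Introduction}

Let $h\in\ell_1(\mathbb N)$ be the impulse response of a stable scalar system with
values in $\F=\mathbb R$ or $\mathbb C$. Its \emph{McMillan degree} $\M(h)$ is the least
$q$ for which $h_k=c^*A^kb$ for all $k\ge0$ with a $q\times q$ matrix $A$, and is
infinite if there is no such $q$. In terms of the generating function, $h\in\ell_1$
and $\M(h)\le q$ hold exactly when
\begin{equation}\label{eq:rational}
 \sum_{k\ge0}h_kz^k=\frac{P(z)}{D(z)},\qquad \deg P<q,\qquad
 D(z)=\prod_{j=1}^q(1-\lambda_jz),\qquad |\lambda_j|<1 .
\end{equation}
An experiment reveals only a noisy version of the \emph{record}
$h_{[N]}=(h_0,\dots,h_{N-1})$:
\begin{equation}\label{eq:data}
 \widetilde h=h_{[N]}+\varepsilon g .
\end{equation}
Here $\varepsilon>0$ is known, and $g\sim\mathcal N(0,I)$ if $\F=\mathbb R$ while
$g\sim\mathcal{CN}(0,I)$ if $\F=\mathbb C$. We ask how large a McMillan degree such data
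can certify. Throughout, $\|\cdot\|$ is the 2-norm of a vector or matrix.

\subsection{The Rank Bound}
For $f\in\F^N$ and $m+n-1=N$, let $H_{m,n}(f)=[f_{i+j}]$ be the $m\times n$ Hankel
matrix of $f$, and define the \emph{Hankel rank}
\[
 \Rk(f)=\max_{m+n-1=N}\rank H_{m,n}(f).
\]
Hokanson~\cite{Hok} combined the theorem of Ho and Kalman~\cite{HK} with Weyl's
inequality. Whenever $\|H_{m,n}(\varepsilon g)\|\le\tau$,
\begin{equation}\label{eq:chain}
 \M(h)\ \ge\ \Rk(h_{[N]})\ \ge\ \#\{j:\sigma_j(H_{m,n}(\widetilde h))>\tau\}.
\end{equation}
He then used a circulant embedding to find an explicit $\tau$ for which the condition
holds with a prescribed probability.

A better threshold can tighten the second inequality in \eqref{eq:chain}. Our subject
is the first, which ignores the hypothesis $h\in\ell_1$. For exact data the resulting
loss can be total. The record $(4^k)_{k<N}$ has Hankel rank one. If a stable $h$ of
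degree $q$ has this record, then $h_k-4^k$ is a nonzero sequence of degree at most $q+1$
that begins with $N$ zeros, which forces $q\ge N$. This argument is algebraic, however,
and says nothing once the record is perturbed.

\subsection{Valid Bounds}
To compare all possible methods, call a statistic $\widehat M(\widetilde h)$ a
\emph{valid bound at level $\alpha$} if
\[
 \mathbb P[\,\widehat M(\widetilde h)\le\M(h)\,]\ge1-\alpha
 \qquad\text{for every }h\in\ell_1 .
\]
Hokanson's count is valid. A valid bound cannot reliably exceed $q$ if some stable
system of degree $q$ has nearly the same record as $h$. The room for improvement in
\eqref{eq:chain} is therefore governed by an approximation problem: how well do stable
systems of degree $q$ match records of Hankel rank $r$?

\subsection{Contributions}
Theorem~\ref{thm:main} shows that for $r\le N/2$ and $q\le N/16$ the worst relative
error is $\exp(-\Theta(q^2/(rN)))$, up to constant factors. All constants are explicit,
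and no separation of the poles is assumed. Theorem~\ref{thm:optimal} deduces that when
$S=\|h_{[N]}\|/\varepsilon\ge N$ and $N$ is large, the bound $r$ can be raised to order
$\min\{N,\sqrt{rN\log S}\}$ on some records of Hankel rank $r\le N/2$, and beyond this
order on none. The bound used there requires fitting models. Theorem~\ref{thm:count}
gives a weighted count of singular values that requires no fitting, and
Section~\ref{sec:example} shows that it certifies degree $\sqrt{rN}/11$ on a record of
Hankel rank $r\le N/9$.

\section{Background}
We review three related lines of work and then the sources of our tools.

\subsection{Singular Value Thresholds}
Albert and Galarza~\cite{AG} combine a threshold of Hokanson's type with shift
invariance, and the precise asymptotics of the norm of the noise matrix are studied
in~\cite{SV,Ona}. For input-output data, the sample size needed to recover the order is
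bounded in terms of Hankel singular values in~\cite{SRD,ZJP}. These works concern
recovering a rank from noisy data. We ask what can be certified beyond the rank.

\subsection{Stable Partial Realization}
Matching a finite record exactly with the least degree is the partial realization
problem~\cite{GL}. Byrnes and Lindquist~\cite{BL} showed that stability is not
generically preserved when a sequence is truncated or extended. It is thus classical
that stability can cost extra states. To our knowledge, the worst-case cost of an
approximate match has not been determined as a function of the rank, the length and
the accuracy.

\subsection{Power Sums and Polynomial Approximation}
The scale $q\approx\sqrt N$ is familiar from Tur\'an's power sum method.
Hal\'asz~\cite{Hal} constructed polynomials of degree $n$ that equal $1$ at $0$, vanish
at $1$, and are bounded by $e^{2/n}$ on the unit disc. A product of $q$ of them shows
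that stable systems of degree $q<N$ miss the record $(0,\dots,0,1)$ by at least
$\exp(-O(q^2/N))$. Related inequalities for exponential sums appear in~\cite{Kos,Erd}.
So the case $r=1$ of our lower bound is essentially known. The product construction
spends degree separately on each pole, and does not yield the factor $1/r$ in the
exponent.

Polynomial sequences are the responses with all poles at $1$. By results of
Paturi~\cite{Pat} and de Wolf~\cite{dW}, approximating a step $r\le N/2$ places from the
end of the record to uniform error $\delta\in[2^{-N},1/3]$ takes polynomial degree of
order $\sqrt{N(r+\log(1/\delta))}$. We allow every record of Hankel rank $r$ and every
choice of stable poles, and find that $r$ and $\log(1/\delta)$ then multiply.

\subsection{Tools from Function Theory}
Our approximants have poles at the points where a Blaschke product equals one, that is,
at the atoms of a Clark measure~\cite{Cla}. Our lower bound uses a multiplier in the
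spirit of Beurling and Malliavin. Obtaining such multipliers from an obstacle problem is
an idea of Koosis~\cite{Koo}. The obstacle problem we use is a form of partial
balayage~\cite{GS}, and we solve it by the penalty method of Lewy and
Stampacchia~\cite{LS}. We prove the facts we need about these objects.

\section{Stable Approximation Error Bound}
Our main result bounds the approximation error from both sides.

\begin{theorem}\label{thm:main}
Let $N,r\ge1$ and $q\ge0$ be integers.
\begin{enumerate}
\item[(a)] For every $f\in\F^N$ with $\Rk(f)\le r$ there is an $\F$-valued $h\in\ell_1$
with $\M(h)\le q$ and
\[
 \|f-h_{[N]}\|\le3\exp\Big(-\frac{q^2}{40\,rN}\Big)\|f\| .
\]
\item[(b)] Suppose $r\le N/2$ and $q\le N/16$, and define $f\in\mathbb R^N$ by
\begin{equation}\label{eq:echo}
 f_k=\begin{cases}4^{-(N-k)/r},& r\text{ divides }N-k;\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
Then $\Rk(f)=r$, and every real or complex $h\in\ell_1$ with $\M(h)\le q$ satisfies
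\[
 \|f-h_{[N]}\|\ge\frac18\exp\Big(-\frac{140\,q^2}{rN}\Big)\|f\| .
\]
\end{enumerate}
\end{theorem}

We write $\T$ for the unit circle, $\mu$ for normalized arc length on $\T$, and $\Pol_n$
for the complex polynomials of degree at most $n$. We identify a power series with its
coefficient sequence, so that $\|\cdot\|$ is also the norm of $L^2(\mu)$.

\subsection{Growth of the Degree}
Before the proof, we restate the theorem in terms of degree. Let $r\le N/2$ and
$0<\delta\le1/64$. Let $q_*$ be the least $q$ such that every record of Hankel rank at
most $r$ is matched to relative error $\delta$ by a stable system of degree at most $q$.
A record followed by zeros has degree at most $N$, so Theorem~\ref{thm:main} gives
\[
 \min\Big\{\frac N{16},\sqrt{\frac{rN\log(1/\delta)}{280}}\Big\}
 \le q_*\le
 \min\Big\{N,\Big\lceil\sqrt{40\,rN\log(3/\delta)}\,\Big\rceil\Big\}.
\]
Thus $q_*$ has order $\min\{N,\sqrt{rN\log(1/\delta)}\}$, uniformly in all three
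parameters.

\subsection{Upper Bound by Pole Placement}
We replace the unstable poles of a record by repeated poles on $\T$. By duality, the
error is controlled by polynomials with repeated zeros on $\T$, and these are small near
their zeros.

\begin{lemma}\label{lem:hardy}
Suppose $y\in\Pol_{N-1}$ vanishes to order at least $k\ge1$ at each point of a finite
nonempty set $Z\subset\T$, and let $\Delta$ be the arc distance to $Z$. Then
\[
 \frac1{k!}\,\|y/\Delta^k\|\le\Big(\frac{e^2N}{2k^2}\Big)^k\|y\| .
\]
\end{lemma}
\begin{proof}
Put $\psi(\theta)=e^{-i(N-1)\theta/2}y(e^{i\theta})$. By Parseval's identity,
$\|\psi^{(k)}\|\le(N/2)^k\|y\|$. Cut the circle at the points of $Z$ and at the midpoints
of the gaps between them. On each piece, $\Delta$ is the distance $x$ to an endpoint at
which $\psi$ vanishes to order $k$. Hardy's inequality states that
$\|\phi/x^j\|\le(j-\frac12)^{-1}\|\phi'/x^{j-1}\|$ in $L^2(0,\ell)$ for smooth $\phi$
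vanishing to order $j$ at $0$. Applying it $k$ times on each piece and summing the
squares gives
\[
 \|y/\Delta^k\|\le\|\psi^{(k)}\|\Big/\prod_{j=1}^k(j-\tfrac12).
\]
Finally, $k!\prod_{j=1}^k(j-\frac12)=(2k)!/4^k\ge(k/e)^{2k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $q\ge N$, extend $f$ by zeros. If $q<\min\{N,2r\}$, then $h=0$ satisfies the bound.
So assume $2r\le q<N$, and put
\[
 k=\Big\lfloor\frac q{2r}\Big\rfloor\ge1,\qquad t=\frac{k^2r}{e^2N}.
\]
For $y\in\Pol_{N-1}$ let $\ell_f(y)=\sum_jy_jf_j$. The matrix $H_{N-r,r+1}(f)$ has a
null vector, so there is a nonzero $a\in\Pol_r$ with coefficients in $\F$ such that
$\ell_f$ vanishes on $a\Pol_{N-1-r}$.

We will prove the bound with $2.7$ in place of $3$, which leaves room for small
perturbations. The space $a\Pol_{N-1-r}$ has dimension $N-r$ for every $a\ne0$, and so
depends continuously on $a$. Replacing $a$ by $a(z)(1-\eta z)^{r-\deg a}$ for a small
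$\eta>0$, and $f$ by a nearby vector, we may therefore assume $\deg a=r$.

\emph{Step 1: the new poles.}
Factor $a=a_-a_+$, where $a_+=\prod_{j=1}^d(z-\lambda_j)$ collects the roots with
$|\lambda_j|>1$. Define
\[
 B(z)=z^r\prod_{j=1}^d\frac{1-\overline{\lambda_j}z}{z-\lambda_j},\qquad
 c=(B-1)a_+,\qquad p=a_-c^k .
\]
Then $B$ is a Blaschke product of degree $r+d$, and $B(e^{i\theta})=e^{i\varphi(\theta)}$
with $\varphi'\ge r$. The polynomial $c$ has degree $r+d$, and its zero set $Z$ consists
of the $r+d$ points of $\T$ where $B=1$. Hence all roots of $p$ lie in the closed unit
disc, and
\[
 \deg p=r-d+k(r+d)\le2rk\le q .
\]
If $a$ is real, then so is $p$.

\emph{Step 2: the dual estimate.}
Let
\[
 F=\frac{B+1}{B-1}=1+\frac{2a_+}{c},\qquad \Phi(w)=\sum_{j<k}\frac{(tw)^j}{j!},
\]
and let $y\in\Pol_{N-1}$ be a multiple of $p$. The function $\Phi(F)-\Phi(1)$ is a linear
combination of the powers $(a_+/c)^j$ with $1\le j<k$, and $\deg a_+<\deg c$. So
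$(\Phi(F)-\Phi(1))y$ belongs to $\Pol_{N-1}$ and is a multiple of $a_-a_+=a$. Therefore
\begin{equation}\label{eq:dual}
 \Phi(1)\,\ell_f(y)=\ell_f(\Phi(F)y).
\end{equation}
On $\T$, the function $F=-i\cot(\varphi/2)$ is purely imaginary, and
\[
 |F|\le\frac2{\dist(\varphi,2\pi\mathbb Z)}\le\frac2{r\Delta}.
\]
Since $|e^{tF}|=1$ there, Taylor's theorem gives $|\Phi(F)|\le1+|tF|^k/k!$. By
Lemma~\ref{lem:hardy} and the choice of $t$,
\[
 \|\Phi(F)y\|\le\Big[1+\Big(\frac{2t}r\cdot\frac{e^2N}{2k^2}\Big)^k\Big]\|y\|=2\|y\| .
\]
Markov's inequality for a Poisson variable of mean $t$ gives
$\Phi(1)\ge(1-t/k)e^t\ge0.93\,e^t$, because $t/k<1/(2e^2)$. Moreover,
$(2rk)^2\ge(q-2r)^2\ge\frac34q^2-12r^2$ and $r<N/2$, so $t\ge q^2/(40rN)-0.21$. With
\eqref{eq:dual}, these estimates yield
\begin{equation}\label{eq:dualbound}
 |\ell_f(y)|\le2.7\exp\Big(-\frac{q^2}{40\,rN}\Big)\|f\|\,\|y\| .
\end{equation}

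\emph{Step 3: the approximant.}
Let $h$ be the orthogonal projection of $f$ onto the records that satisfy the linear
recurrence with characteristic polynomial $p$. These are the records whose functionals
vanish on the multiples of $p$ in $\Pol_{N-1}$. So $\|f-h\|$ is the norm of $\ell_f$ on
those multiples, which \eqref{eq:dualbound} bounds. Extend $h$ by the recurrence. The
result is $\F$-valued, has degree at most $q$, and grows at most polynomially. Replacing
$h_j$ by $\rho^jh_j$, with $\rho<1$ close to $1$, puts it in $\ell_1$.
\end{proof}

\subsection{A Damping Filter}
For the lower bound we attach to each stable system a causal filter of gain at most one.
The filter forces the response of that system to deliver its energy early. Yet its gain
stays fairly large at most points inside the disc, so it preserves growing exponentials.

\begin{lemma}\label{lem:filter}
Let $D$ be as in \eqref{eq:rational} and let $K>q\ge1$. There are an analytic function
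$W$ on the unit disc with $0<|W|\le1$ and a function $J:\T\to[0,\infty]$ with the
following properties.
\begin{enumerate}
\item[(i)] If $d\ge0$, $P\in\Pol_{q+d-1}$ and $w=WP/D$, then
$\sum_{k\ge0}(k+1)|w_k|^2\le(K+d)\|w\|^2$.
\item[(ii)] For all $|a|<1$ and $\xi\in\T$,
\[
 \log\frac1{|W(a)|}\le\frac{4|a-\xi|^2}{1-|a|^2}\,J(\xi).
\]
\item[(iii)] For every $\kappa>0$ there is a set $G\subset\T$ with
\[
 \mu(G)\ge1-(1+2\kappa)\frac qK,\qquad \int_GJ\,d\mu\le\frac q{8\kappa}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Lambda$ be the operator on $\T$ that multiplies the $j$th Fourier coefficient by
$|j|$. Then $e^{-s\Lambda}$ is the Poisson integral at radius $e^{-s}$. Put
\[
 u(\zeta)=\sum_{j=1}^q\frac{1-|\lambda_j|^2}{|1-\lambda_j\zeta|^2}>0 .
\]
Comparing Fourier series shows that $\int u\,d\mu=q$ and $2\Lambda(-\log|D|)=u-q$.

\emph{Step 1: an obstacle problem.}
Let $\mathcal H$ be the Sobolev space of functions on $\T$ with a derivative in $L^2$. We
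construct $\Omega\in\mathcal H$ and $U\in L^\infty$ such that
\begin{equation}\label{eq:obstacle}
 \Omega\ge0,\qquad 2\Lambda\Omega=u-U,\qquad 0\le U\le K,\qquad
 U=K\ \text{ a.e. on }\{\Omega>0\}.
\end{equation}
For $0<\eta\le1$, consider the map
\[
 \mathcal T\omega=(2\Lambda+K/\eta)^{-1}\big[u+(K/\eta)(\omega-\eta)_+\big].
\]
It preserves order, because the resolvent
$\int_0^\infty e^{-sK/\eta}e^{-2s\Lambda}\,ds$ has a positive kernel. Choose $C$ so that
$\omega_*=C-\log|D|\ge1$. Since $K>q$,
\[
 (2\Lambda+K/\eta)\omega_*=u-q+(K/\eta)\omega_*\ge u+(K/\eta)(\omega_*-\eta)_+ ,
\]
and so $\mathcal T\omega_*\le\omega_*$. The iterates $\mathcal T^n0$ therefore increase to
a fixed point $\Omega_\eta$ with $0\le\Omega_\eta\le\omega_*$. It satisfies
\[
 2\Lambda\Omega_\eta=u-U_\eta,\qquad U_\eta=K\min\{1,\Omega_\eta/\eta\}.
\]
Hence the $\Omega_\eta$ are bounded in $\mathcal H$. Along some sequence $\eta\to0$, they
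converge uniformly to a function $\Omega\in\mathcal H$, and $U_\eta$ converges weakly in
$L^2$ to a function $U$. For each $\delta>0$ we eventually have $U_\eta=K$ on
$\{\Omega>\delta\}$. This proves \eqref{eq:obstacle}.

Let $\widetilde\Omega\in\mathcal H$ be the conjugate function of $\Omega$. Let $W$ be the
outer function with boundary values $\exp(-\Omega-i\widetilde\Omega)$, and set
\[
 J(\xi)=\int\frac{\Omega(\zeta)}{|\zeta-\xi|^2}\,d\mu(\zeta).
\]

\emph{Step 2: proof of (i).}
Let $V=W/D$, and let a prime denote the derivative in $\theta$, where $\zeta=e^{i\theta}$.
Since $\log V$ is analytic,
\[
 2(\arg V)'=2\Lambda\log|V|=U-q .
\]
For analytic $w$ with boundary values in $\mathcal H$, put
\[
 \mathcal D(w)=\sum_{k\ge0}k|w_k|^2=\int\operatorname{Im}(\overline ww')\,d\mu\ \ge0 .
\]
Let $n=q+d-1$, and let $P^\sharp\in\Pol_n$ equal $\zeta^n\overline P$ on $\T$. Then
$\operatorname{Im}(\overline PP')+\operatorname{Im}(\overline{P^\sharp}(P^\sharp)')=n|P|^2$,
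and so
\[
 \mathcal D(PV)+\mathcal D(P^\sharp V)=\int(n+U-q)|PV|^2\,d\mu\le(K+d-1)\|PV\|^2 .
\]
Dropping $\mathcal D(P^\sharp V)\ge0$ gives (i).

\emph{Step 3: proof of (ii).}
The map $\zeta\mapsto1/(\zeta-a)$ takes $\T$ to a circle of diameter $2/(1-|a|^2)$.
Comparing the images of $\zeta$ and $\xi$ gives
\[
 \frac{1-|a|^2}{|\zeta-a|^2}\le\frac{4|a-\xi|^2}{1-|a|^2}\cdot\frac1{|\zeta-\xi|^2}.
\]
Since $\log(1/|W|)$ is the Poisson integral of $\Omega\ge0$, (ii) follows.

\emph{Step 4: proof of (iii).}
By \eqref{eq:obstacle}, $\int U\,d\mu=q$. So the open set $\{\Omega>0\}$ is a union of
disjoint arcs $I$ whose lengths satisfy $\sum|I|\le2\pi q/K<2\pi$. Also
\[
 \frac d{ds}\,e^{-s\Lambda}\Omega=\tfrac12e^{-s\Lambda}(U-u)\le\frac K2 .
\]
If $\Omega(\xi)=0$, it follows that $(e^{-s\Lambda}\Omega)(\xi)\le Ks/2$. Dividing by
$1-e^{-2s}$ and letting $s\to0$, Fatou's lemma gives $J(\xi)\le K/4$. We apply this at
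the two endpoints $\xi_1,\xi_2$ of an arc $I$. For $\zeta\in I$ we have
$|\zeta-\xi_1|^{-2}+|\zeta-\xi_2|^{-2}\ge8/|I|^2$, and therefore
\[
 \int_I\Omega\,d\mu\le\frac{K|I|^2}{16}.
\]
Let $G$ consist of the points at arc distance at least $\kappa|I|$ from $I$, for every
$I$. Its measure is as claimed. For $\zeta\in I$,
\[
 \int_G\frac{d\mu(\xi)}{|\zeta-\xi|^2}
 \le\frac1\pi\int_{\min\{\kappa|I|,\pi\}}^{\pi}\frac{d\theta}{4\sin^2(\theta/2)}
 \le\frac1{\pi\kappa|I|}.
\]
Thus $\int_GJ\,d\mu\le\sum_IK|I|/(16\pi\kappa)\le q/(8\kappa)$.
\end{proof}

\subsection{Lower Bound by Filtering}
We pass both the record \eqref{eq:echo} and its approximant through the filter, and
compare where their energy lies.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $a_1,\dots,a_r$ be the solutions of $a^r=1/4$, and let $\rho=4^{-1/r}$ be their
modulus. Use \eqref{eq:echo} to extend $f$ to a sequence $f^\infty$ indexed by all
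integers $k<N$. Then
\[
 f^\infty_{N-j}=\frac1r\sum_{l=1}^ra_l^{\,j}\qquad(j\ge1).
\]
So $f$ is a sum of $r\le N/2$ distinct exponentials with nonzero weights, and $\Rk(f)=r$.

The case $q=0$ is trivial. Otherwise write $h$ as in \eqref{eq:rational} and set $h_k=0$
for $k<0$. Apply Lemma~\ref{lem:filter} with $K=N/4$ and $\kappa=K/(8q)$. Since
$q\le N/16$,
\[
 \mu(G)\ge\frac12,\qquad \int_GJ\,d\mu\le\frac{4q^2}N .
\]
Let $v$ and $w$ be the convolutions of $f^\infty$ and $h$ with the coefficients of $W$.
In the rest of the proof, norms are taken over the indices $k<N$. As the filter is causal
and $|W|\le1$,
\begin{equation}\label{eq:contract}
 \|v-w\|\le\|f^\infty-h\| .
\end{equation}

\emph{Step 1: the filtered sequences are far apart.}
Call the indices $k<N-r$ early and the indices $N-r\le k<N$ late. Direct summation gives
\begin{equation}\label{eq:v}
 v_{N-j}=\frac1r\sum_{l=1}^rW(a_l)\,a_l^{\,j}\qquad(j\ge1).
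\end{equation}
Hence $v_{k-r}=v_k/4$, so that $\|v_{\rm early}\|=\frac14\|v\|$ and
$\|v_{\rm late}\|=\frac{\sqrt{15}}4\|v\|$. On the other hand, $N-r+1\ge2K$. So
Lemma~\ref{lem:filter}(i) with $d=0$ shows that at least half of the total energy of $Wh$
is early, and thus $\|w_{\rm late}\|\le\|w_{\rm early}\|$. Consequently
\[
 \frac{\sqrt{15}-1}4\,\|v\|
 \le\|(v-w)_{\rm late}\|+\|(v-w)_{\rm early}\|\le\sqrt2\,\|v-w\|,
\]
which gives
\begin{equation}\label{eq:angle}
 \|v-w\|\ge\tfrac12\|v\| .
\end{equation}

\emph{Step 2: the filtered record is not too small.}
Apply the discrete Parseval identity to \eqref{eq:v} for $1\le j\le r$. Since
$\rho^j\ge\frac14=\|f^\infty_{\rm late}\|$,
\[
 \frac{\|v\|^2}{\|f^\infty\|^2}=\frac{\|v_{\rm late}\|^2}{\|f^\infty_{\rm late}\|^2}
 \ge\frac1r\sum_{l=1}^r|W(a_l)|^2=\int|W(a(\xi))|^2\,d\mu(\xi),
\]
where $a(\xi)$ is the point $a_l$ nearest to $\xi$. We have
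$|a(\xi)-\xi|^2\le(1-\rho)^2+\rho\pi^2/r^2$. With $s=\log4$, this gives
\[
 \frac{4|a(\xi)-\xi|^2}{1-\rho^2}
 \le4\tanh\frac s{2r}+\frac{2\pi^2}{r^2\sinh(s/r)}
 \le\frac2r\Big(s+\frac{\pi^2}s\Big)\le\frac{17.5}r .
\]
Put $t=140q^2/(rN)$. By Lemma~\ref{lem:filter}(ii) and Jensen's inequality on $G$,
\begin{equation}\label{eq:gain}
 \frac{\|v\|^2}{\|f^\infty\|^2}\ge\int_Ge^{-35J/r}\,d\mu
 \ge\frac12\exp\Big(-\frac{35}r\cdot\frac{8q^2}N\Big)=\frac12e^{-2t}.
\end{equation}

\emph{Step 3: removing the negative indices.}
By \eqref{eq:contract}, \eqref{eq:angle} and \eqref{eq:gain},
$\|f^\infty-h\|^2\ge\frac18e^{-2t}\|f^\infty\|^2$. Let $n=\lfloor N/r\rfloor\ge2$. The
negative indices contribute $16^{-n}\|f^\infty\|^2$ to the left side. Since $q\le N/16$,
we have $2t\le1.1(n+1)$, and so $16^{-n}e^{2t}\le e^{3.3}/256<0.107$. Hence
\[
 \|f-h_{[N]}\|^2\ge0.018\,e^{-2t}\|f^\infty\|^2\ge\tfrac1{64}e^{-2t}\|f\|^2 .\qedhere
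\]
\end{proof}

\section{Limits of McMillan Degree Lower Bounds}
We now return to the noisy data \eqref{eq:data}. The first part of the next theorem
limits every valid bound, and the second gives one that reaches this limit.

\begin{theorem}\label{thm:optimal}
Let $0<\alpha<1/4$ and $\beta=\sqrt N+\sqrt{2\log(1/\alpha)}$. For $h\in\ell_1$ write
$S=\|h_{[N]}\|/\varepsilon$.
\begin{enumerate}
\item[(a)] Let $\widehat M$ be any valid bound at level $\alpha$. If $\Rk(h_{[N]})\le r$
and $S\ge1$, then with probability at least $1-2\alpha$,
\[
 \widehat M\le\min\Big\{N,\Big\lceil\sqrt{40\,rN\log(3S/\alpha)}\,\Big\rceil\Big\}.
\]
\item[(b)] The statistic
\[
 \widehat M_*=\min\{\M(h'):h'\in\ell_1,\ \|h'_{[N]}-\widetilde h\|\le\varepsilon\beta\}
\]
is a valid bound at level $\alpha$. If $r\le N/2$, the record $h_{[N]}$ is a multiple of
\eqref{eq:echo}, and $S\ge16\beta$, then with probability at least $1-\alpha$,
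\[
 \widehat M_*\ge\min\Big\{\frac N{16},\sqrt{\frac{rN}{140}\log\frac S{16\beta}}\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $q$ be the stated upper bound. By Theorem~\ref{thm:main}(a), or by extension with
zeros if $q=N$, there is an $h'\in\ell_1$ with $\M(h')\le q$ and
$\|h_{[N]}-h'_{[N]}\|\le\alpha\varepsilon$. The Gaussian laws of the data under $h$ and
$h'$ then differ by at most $\alpha$ in total variation. Under $h'$, validity gives
$\widehat M\le q$ with probability at least $1-\alpha$.

(b) By Gaussian concentration, $\|g\|\le\beta$ with probability at least $1-\alpha$. On
this event $h$ competes in the minimum, so $\widehat M_*\le\M(h)$. On the same event every
competitor satisfies $\|h'_{[N]}-h_{[N]}\|\le2\varepsilon\beta$. If its degree $q$ is at
most $N/16$, then Theorem~\ref{thm:main}(b) gives
$\frac18S\exp(-140q^2/(rN))\le2\beta$. Solving for $q$ finishes the proof.
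\end{proof}

Fix $\alpha$, let $N$ be large and suppose $S\ge N$. Then both logarithms are comparable
to $\log S$, and both estimates have order $\min\{N,\sqrt{rN\log S}\}$. Part (a) applies
whatever $h$ does after the record ends, even if $\M(h)=\infty$. Part (b) already gives
order $\sqrt{rN}$ when $S\ge32\beta$, which is a fixed signal-to-noise ratio per sample.

\section{Computable Bound}
Evaluating $\widehat M_*$ means fitting stable models of each degree, the expense that
\eqref{eq:chain} was designed to avoid. The filter also gives a bound that uses only
singular values.

For $f\in\F^N$ and $L<N$, set $f_k=0$ for $k<0$ and form the $N\times L$ Hankel matrix
\[
 X(f)=[f_{i+j-L+1}]_{0\le i<N,\ 0\le j<L}=\begin{bmatrix}X_0(f)\\X_1(f)\end{bmatrix},
\]
where $X_1(f)$ consists of the last $L$ rows. Thus $X_1(f)$ is the square Hankel matrix
of the last $2L-1$ samples, and $X_0(f)$ involves only the first $N-L$ samples.

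\begin{theorem}\label{thm:count}
Let $h\in\ell_1$, $0<\alpha<1$ and $\tau=2\varepsilon\sqrt{N\log(3N/\alpha)}$. With
probability at least $1-\alpha$, for all integers $1\le L\le N/9$ simultaneously, we have
$\|X(\varepsilon g)\|\le\tau$ and
\begin{equation}\label{eq:count}
 \M(h)\ge\frac1{11}\sqrt{\frac NL}\;
 \#\big\{j:\sigma_j(X_1(\widetilde h))>2\|X_0(\widetilde h)\|+3\tau\big\}.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: the noise.}
We use the circulant embedding of~\cite{Hok}. For every $L$, the matrix $X(g)$ with its
columns reversed is a submatrix of the $2N\times2N$ circulant whose first column is $g$
padded with zeros. Each eigenvalue $\gamma$ of this circulant is a centered Gaussian with
$\mathbb E|\gamma|^2=N$. So $|\gamma|^2/N$ is a convex combination of two squared standard
normals, and $\mathbb E\exp(|\gamma|^2/(4N))\le\sqrt2$. By Markov's inequality and a
union bound, $\|X(\varepsilon g)\|\le\tau$ for all $L$, except with probability
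$2N\sqrt2\cdot\alpha/(3N)\le\alpha$.

Write $X_i=X_i(h_{[N]})$ and $q=\M(h)$. On this event, Weyl's inequality shows that the
count in \eqref{eq:count} is at most
\[
 \nu=\#\{j:\sigma_j(X_1)>2\|X_0\|\}.
\]
It remains to prove $\nu\le11q\sqrt{L/N}$. This is clear if $q=0$, and it follows from
$\nu\le L$ if $q\ge N/3$. Otherwise apply Lemma~\ref{lem:filter} with $K=N/3$. Let $T$ be
the $L\times L$ lower triangular Toeplitz matrix of the coefficients $W_j$ of $W$. It is
a contraction.

\emph{Step 2: $T$ shrinks the large singular directions.}
Given $v\in\mathbb C^L$, put $x(z)=h(z)\sum_{j<L}v_jz^{L-1-j}$. Now call the indices
$k<N-L$ early and $N-L\le k<N$ late, so that $x_{\rm early}=X_0v$ and
$x_{\rm late}=X_1v$. Let $w=Wx$ and $y=Wx_{\rm early}$. By causality,
\[
 w_{\rm early}=y_{\rm early},\qquad w_{\rm late}=y_{\rm late}+TX_1v .
\]
Since $K+L\le(N-L)/2$, Lemma~\ref{lem:filter}(i) with $d=L-1$ gives
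$\|w_{\rm late}\|\le\|w_{\rm early}\|$. Therefore
\[
 \|TX_1v\|\le\|y_{\rm early}\|+\|y_{\rm late}\|\le\sqrt2\,\|X_0v\| .
\]
It follows that $T$ has norm at most $1/\sqrt2$ on the span of the first $\nu$ left
singular vectors of $X_1$. Hence $\nu\le2(L-\|T\|_{\rm F}^2)$.

\emph{Step 3: $T$ shrinks few directions.}
Let $\rho=e^{-1/(2L)}$. We have $\sum_j|W_j|^2\le1$ and
$\min\{1,j/L\}\le(1-\rho^{2j})/(1-e^{-1})$. So
\[
 1-\frac{\|T\|_{\rm F}^2}L
 =1-\sum_j|W_j|^2+\sum_j\min\Big\{1,\frac jL\Big\}|W_j|^2
 \le\frac1{1-e^{-1}}\int\big(1-|W(\rho\xi)|^2\big)\,d\mu(\xi).
\]
Since $4(1-\rho)/(1+\rho)\le1/L$, Lemma~\ref{lem:filter}(ii) bounds the integrand by
$\min\{1,2J(\xi)/L\}$. By Lemma~\ref{lem:filter}(iii) with $\kappa=\sqrt{K/(8L)}$, the
integral is at most
\[
 (1+2\kappa)\frac qK+\frac q{4\kappa L}
 =\frac{3q}N+\frac{\sqrt6\,q}{\sqrt{NL}}\le\frac{(1+\sqrt6)\,q}{\sqrt{NL}},
\]
where we used $L\le N/9$. As $2(1+\sqrt6)/(1-e^{-1})<11$, the proof is complete.
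\end{proof}

The filter appears only in the proof. Evaluating \eqref{eq:count} takes the singular
values of one Hankel matrix and the norm of another.

\section{Example}\label{sec:example}
Consider a system with a long dead time. Let $r\le N/9$, and suppose the only nonzero
sample in the record is $h_{N-r}=7\tau$, with $\tau$ as in Theorem~\ref{thm:count}. The
Hankel rank is $r$, so \eqref{eq:chain} certifies at most $r$ states.

Now take $L=r$. Then $X_0(h_{[N]})=0$, and $X_1(h_{[N]})$ is $7\tau$ times a permutation
matrix. On the event of Theorem~\ref{thm:count}, all $r$ singular values of
$X_1(\widetilde h)$ are at least $6\tau$, while the threshold is at most $5\tau$. So
\eqref{eq:count} certifies
\[
 \M(h)\ge\sqrt{rN}/11 .
\]
For $N=10^6$ this is $91$ states when the rank is $1$, and $910$ states when the rank is
$100$. By Theorem~\ref{thm:optimal}(a), for fixed $\alpha$ no valid bound improves on
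this by more than a factor $O(\sqrt{\log N})$, except with probability $2\alpha$.

\section{Conclusion}
For stable scalar systems observed in white Gaussian noise, with $N$ large and $S\ge N$,
the rank bound $r\le N/2$ can be improved to order $\min\{N,\sqrt{rN\log S}\}$ and no
further. This describes the most favorable records, and in our examples the response
arrives late or is still growing when measurement stops. If the true degree already
equals the Hankel rank, there is nothing to gain.

The constants in the two exponents of Theorem~\ref{thm:main} are far apart, and we have
not tried to optimize them. Our approximants may also become very large after the record
ends. Prior knowledge of the gain or the decay rate could therefore permit larger bounds
than Theorem~\ref{thm:optimal}(a) allows under stability alone.

\end{document}
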